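\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKeq}{\ensuremath{\math\LK_=}}
\renewcommand{\LKeq}{\ensuremath{\mathbf{LK}_=}}
\newcommand{\seq}{\rightarrow}
\newcommand{\impl}{\supset}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\sub}[2]{[#1\backslash #2]}
\newcommand{\step}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\edge}{\mathrm{edge}}
\newcommand{\word}{\mathrm{word}}
\newcommand{\rel}{\mathrm{rel}}

\title{Eliminating Skolem Functions from Quantified Cuts:\\
One Exponential Suffices in Logic without Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cut-introduction works on skolemized sequents, so its lemmas may apply Skolem
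functions to quantified variables. Removing these functions via cut-elimination
has non-elementary cost. We show that in predicate logic without equality one
exponential suffices, whatever the cuts: a proof of size $s$ can be
deskolemized to a proof of size $2^{s^{O(1)}}$. If function symbols have arity
at most $k$ and bound variables occur at term depth at most $d$, with $k\ge2$
and $d\ge1$, the size is $s^{O(k^d)}$, which is polynomial for fixed $k$ and
$d$. Both bounds also hold in logic with equality, provided that no equality
inference rewrites inside the arguments of a Skolem function. Both are optimal
up to the hidden constants. This answers Pudl\'ak's question on the speed-up by
Skolem functions for logic without equality.
\end{abstract}

\section{Introduction}

Lemmas can shorten first-order proofs by a non-elementary
amount~\cite{Statman,Orevkov}, and algorithmic cut-introduction tries to find
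such lemmas automatically. The methods of Hetzl et al.~\cite{HLRW,HLRTW} and of
Leitsch and Lettmann~\cite{LL} assume a skolemized end-sequent. As far as
validity is concerned this assumption is harmless. But the resulting lemmas
speak about Skolem functions, which do not belong to the language of the
theorem. To obtain a proof of the theorem itself one has to remove them, and the
standard way of doing so starts by eliminating the cuts. For the single
universal cut of~\cite{HLRTW} this is affordable. For cuts with quantifier
alternations, which that paper names as a goal, the cost is a tower of
exponentials. It is therefore unclear how much of a compression of the
skolemized sequent carries over to the original one.

The underlying question is due to Pudl\'ak~\cite[Problem~22]{CK}, who asked
whether a Skolem function can give a superexponential speed-up over predicate
logic, measured in symbols. There are several partial answers.
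Avigad~\cite{Avigad} eliminates Skolem functions in polynomial time from
theories that can code finite functions. De Nivelle~\cite{deNivelle} treats
resolution proofs. Baaz, Hetzl and Weller~\cite{BHW} prove exponential upper and
lower bounds for cut-free proofs. Komara~\cite{Komara} removes a Skolem function
with a linear increase in length, in an equality-free calculus with liberalized
eigenvariable conditions, when the cuts are free for that function. He records
the general problem as open, both with and without equality. None of these
results covers arbitrary cuts in pure logic.

In this paper we deskolemize proofs with arbitrary cuts. Without equality, a
proof of size $s$ from Skolem axioms becomes a proof of size
$2^{O(s^2\log s)}$ without them (Theorem~\ref{thm.main}). Thus the speed-up is
at most one exponential, by which we mean $2^{s^{O(1)}}$. The cost is polynomial
when the arity of function symbols and the term depth of bound variables are
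bounded, with no restriction on quantifier alternations or on the terms used to
instantiate quantifiers. The bounds extend to the calculus with equality
of~\cite{HLRTW} if equality inferences stay outside the arguments of Skolem
functions (Corollary~\ref{cor.sk}). Theorem~\ref{thm.lower} gives matching lower
bounds.

The method consists of three steps: (1) we close the terms of the proof under
recombination along the paths that lead to bound variables, (2) we describe the
Skolem functions on this closure by finite tables, which carry one equivalence
relation for each path, and (3) we replace every quantifier by a block of
quantifiers over extensions of a table. The closure is a variant of the path
closure of a tree language~\cite{TATA}. The tables refine Ackermann's
reduction~\cite{Ackermann}, and their use as approximations of a generic Skolem
function follows Winkler~\cite{Winkler} and Avigad~\cite{Avigad}. The new point
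is the indexing by paths. It lets us amalgamate tables without ever enlarging
the closure, so that no coding of sequences is needed and the cost does not
compound from one quantifier to the next. The lower bound combines the parity
constructions of Tseitin~\cite{Tseitin} and of Cai, F\"urer and
Immerman~\cite{CFI} with a semantics of the kind used for provability with
finitely many variables~\cite{HHM}.

\section{Proofs and Skolem Axioms}

We use the sequent calculus \LK{} with cut. As in~\cite{HLRTW}, \LKeq{} has in
addition the initial sequents $\seq t=t$ and rules which, given $t=u$ or $u=t$,
replace $t$ by $u$ in a formula on either side of a sequent. Constants are
function symbols of arity $0$, and $\liff$ is an abbreviation.

In a given proof, free and bound variables come from disjoint alphabets, and no
quantifier lies in the scope of another one on the same variable. Subterms and
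subformulas may contain bound variables whose quantifier lies outside of them.
We count these among the free variables of the subformula. In the proofs that we
construct, the renaming of variables is left implicit.

\begin{definition}
The \emph{size} of a proof or sequent is its number of symbol occurrences. Its
\emph{arity} is the least $k\ge2$ that bounds the arities of its function
symbols. Its \emph{depth} is the least $d\ge1$ such that no occurrence of a
bound variable lies below more than $d$ function symbols.
\end{definition}

Quantifiers are instantiated by terms without bound variables. Hence the depth
of a proof is determined by its end-sequent and its cut formulas. We allow proofs
to be directed acyclic graphs. They can be turned into trees at polynomial cost,
by deriving successively the conjunction of the universal closures of the first
$i$ sequents; see~\cite{Pudlak}.

\begin{definition}\label{def.ax}
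Fix a finite ordered set of function symbols, the \emph{Skolem symbols}. All
other function symbols are called \emph{ordinary}. A \emph{system of Skolem
axioms} $\Ax$ contains, for every Skolem symbol $f$, one sentence
\[
\forall\bar x\,\bigl(\exists y\,\psi_f(\bar x,\bar u_f(\bar x),y)\impl
\psi_f(\bar x,\bar u_f(\bar x),f(\bar x))\bigr).
\]
Here $\psi_f(\bar x,\bar z,y)$ is a formula without Skolem symbols in which $y$
and the variables $\bar z$ occur. Every member of the possibly empty list
$\bar u_f(\bar x)$ is a term $f'(\bar x')$, where $f'$ is a Skolem symbol
preceding $f$ and $\bar x'$ is an initial segment of $\bar x$.
\end{definition}

Pudl\'ak's axiom $\forall x\,\psi(x,f(x))$ follows from
$\forall x\exists y\,\psi(x,y)$ and one such sentence. The terms $\bar u_f$ are
included to cover the skolemization of whole sequents. Let $S$ be a closed
sequent without vacuous quantifiers. Positive universal and negative existential
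quantifiers are \emph{strong}, the others are \emph{weak}. The sequent $\sk(S)$
is obtained by deleting every strong quantifier and replacing its variable by
$f(\bar x)$, where $f$ is new and $\bar x$ lists, from the outside in, the
variables of the weak quantifiers above it.

\begin{lemma}\label{lem.sk}
There is a system $\Ax$ such that $S$, with $\Ax$ added to its antecedent, has
an \LK-derivation from $\sk(S)$ of polynomial size. Its arity and depth are at
most the maximum of those of $S$ and $\sk(S)$.
\end{lemma}

\begin{proof}
For a strong $\exists y\,A$ put $\psi_f=A$, and for a strong $\forall y\,A$ put
$\psi_f=\neg A$. Let $\bar u_f$ list the Skolem terms of the outer strong
variables that occur in $A$. For a subformula occurrence $A$ of $S$, let $A'$
result from substituting the Skolem terms of the outer strong variables, and let
$A''$ be the corresponding part of $\sk(S)$. By induction on $A$ we derive
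$\Ax,A'\seq A''$ for negative and $\Ax,A''\seq A'$ for positive occurrences,
using one instance of an axiom at each strong quantifier. Cuts with $\sk(S)$
give the result.\qed
\end{proof}

\begin{example}\label{ex.run}
Let $f$ be a binary Skolem symbol and $c$ a constant, and consider the cut formula
\[
\forall x\exists y\,R(f(x,y),f(c,y)).
\]
Let $G(x,y,p)$ say that $p$ is a value which the axiom of $f$ permits for
$f(x,y)$. The obvious replacement
$\forall x\exists y\exists p\exists q\,(G(x,y,p)\land G(c,y,q)\land R(p,q))$ is
too weak. After instantiating $x$ by $c$, the two arguments of $R$ should be the
same, but $p$ and $q$ are unrelated. A translation has to anticipate such
coincidences, including those that arise from several instantiations in a row.
\end{example}

\section{Computing a Term Closure}

In this section and the next we fix a system $\Ax$, a closed sequent
$\Gamma\seq\Delta$ without Skolem symbols, and an \LK-proof $\pi$ of
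$\Ax,\Gamma\seq\Delta$ of size $s$, arity $k$ and depth $d$. Function symbols
range over those of $\pi$.

\begin{definition}
A \emph{step} is a pair $\step gj$, where $j$ is an argument place of the function
symbol $g$. We identify $\step fj$ and $\step{f'}j$ whenever $f$ and $f'$ are
Skolem symbols. The \emph{path} from an occurrence of a term to an occurrence of
a subterm is the word of the steps between them.

The set $W$ consists of the empty word $\eps$, all steps, and all words
$w\step gj$ such that $w$ is the path from a term occurrence in $\pi$ to a
subterm $g(t_1,\ldots,t_r)$ that contains a bound variable, and $1\le j\le r$.
We call $g$ \emph{open at} $w\in W$ if $w\step gj\in W$ for all argument places
$j$ of $g$.
\end{definition}

The set $W$ is closed under suffixes and its words have length at most $d$.
Each of them is the path between two symbol occurrences in $\pi$, or is empty, so
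$|W|\le s^2+1$. Every symbol is open at $\eps$. If $g$ is open at $aw$, where $a$
is a step, then $g$ is open at $w$.

\begin{definition}
Let $B$ be the set of all terms occurring in $\pi$, including all subterms and
all variables. The \emph{term closure} of $\pi$ is the least family
$(T_w)_{w\in W}$ such that $B\subseteq T_w$, and $g(t_1,\ldots,t_r)\in T_w$
whenever $g$ is open at $w$ and $t_j\in T_{w\step gj}$ for all $j$.
\end{definition}

\begin{lemma}\label{lem.closure}
\begin{enumerate}
\item[(a)] $T_{aw}\subseteq T_w$ whenever $aw\in W$.
\item[(b)] If $g$ is open at $w$, then $g(\bar t)\in T_w$ iff
$t_j\in T_{w\step gj}$ for all $j$.
\item[(c)] $|T_\eps|\le s^{O(\min(s^2,k^d))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) follows by induction on terms, as $W$ is closed under suffixes. (b) holds
because $B$ is closed under subterms. For (c), a member of $T_\eps$ is given by a
tree labelled with function symbols and, at the leaves, with members of $B$.
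The positions of this tree have pairwise distinct paths, all of which belong to
$W$. So there are at most $|W|$ positions, and also at most
$1+k+\cdots+k^d\le2k^d$. Each carries one of at most $2s$ labels.\qed
\end{proof}

\begin{example}
Suppose that $f$ and $c$ are the only function symbols in a proof of depth $1$
with the cut of Example~\ref{ex.run}. Then $W=\{\eps,\step f1,\step f2\}$,
$T_{\step f1}=T_{\step f2}=B$, and $T_\eps=B\cup\{f(t,u)\mid t,u\in B\}$.
\end{example}

\begin{definition}
A \emph{node} is a pair $(w,t)$ with $w\in W$ and $t\in T_w$. The
\emph{predecessors} of nodes are the following:
\begin{enumerate}
\item $(w,t)$ is a predecessor of $(aw,t)$.
\item $(w\step gj,t_j)$ is a predecessor of $(w,g(\bar t))$ if $g$ is open at $w$.
\item $(\eps,u)$ is a predecessor of $(\eps,f(\bar t))$ if $f$ is a Skolem symbol
and $u$ is a member of $\bar u_f(\bar t)$.
\end{enumerate}
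A set of nodes is \emph{closed} if it contains the predecessors of its members.
For a set $X$ of variables of $\pi$, $\Nd(X)$ is the closed set of all nodes
$(w,t)$ such that the variables of $t$ belong to $X$.
\end{definition}

Predecessors are nodes by Lemma~\ref{lem.closure}; in the third clause this uses
the identification of Skolem steps. The predecessor relation is acyclic. To see
this, order the nodes $(w,t)$ by the size of $t$, then by the head symbol of $t$,
and then by the length of $w$. We write $N$ for $s$ plus the number of nodes. Thus
$N\le s^{O(\min(s^2,k^d))}$.

\section{Computing Cut Formulas without Skolem Symbols}

We now translate the formulas of $\pi$. The translation needs two things that
pure logic does not provide directly: a way of saying that two values agree, and
quantification over truth values.

A \emph{context} is an atom $K[\cdot]$ with one hole, in which all arguments off
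the path to the hole are distinct variables $\bar z$. Every term position in an
atom determines a context. The subformulas of $\Gamma\seq\Delta$ and of the
formulas $\psi_f$ are called \emph{original}. Let $\mathcal K$ consist of the
contexts determined by positions in original atoms, together with the contexts
$P(z_1,\ldots,\cdot,\ldots,z_r)$ for all predicate symbols $P$ of $\pi$ and all
their argument places. We define
\begin{align*}
x\approx y\ &:=\ \bigwedge\nolimits_{K\in\mathcal K}\forall\bar z\,(K[x]\liff K[y]),\\
x\equiv y\ &:=\ x\approx y\land\bigwedge\nolimits_{g,j}\forall\bar z\;
g(z_1,\ldots,x,\ldots,z_r)\approx g(z_1,\ldots,y,\ldots,z_r),
\end{align*}
where $g$ is ordinary and $x,y$ stand in place $j$. The following facts have
\LK-proofs of size $s^{O(1)}$. For (E2) and (E3) one replaces one occurrence at a
time and uses induction on $A$.
\begin{enumerate}
\item[(E1)] $\approx$ and $\equiv$ are equivalence relations.
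\item[(E2)] If $x_j\equiv y_j$ for all $j$, then $g(\bar x)\approx g(\bar y)$ for
ordinary $g$.
\item[(E3)] If $x\approx y$, then $A\sub zx\liff A\sub zy$, where $A$ is original
or is an atom whose arguments are variables.
\end{enumerate}

A \emph{bit} is a pair $(p,p')$ of variables. Used as a formula it stands for
$p\approx p'$, and quantifying it means quantifying both variables. Fix new free
variables $\alpha_0,\alpha_1$. Under the assumption
$\neg\,\alpha_0\approx\alpha_1$, a bit can be given the truth value of any
formula, by choosing $(\alpha_0,\alpha_0)$ or $(\alpha_0,\alpha_1)$.

We call a sequent \emph{derivable} if, with this assumption added, it has an
\LK-proof without Skolem symbols of size $N^{O(1)}$. All exponents are absolute
constants. The inductions below have $N^{O(1)}$ steps, each of which adds a piece
of size $N^{O(1)}$ to the proof constructed so far.

\subsection{Tables}

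\begin{definition}
Let $D$ be a closed set of nodes. The \emph{table variables} of $D$ are an
individual variable $v_t$ for every $(\eps,t)\in D$, and a bit, written
$t\sim_w u$, for all $(w,t),(w,u)\in D$. The formula $\Coh(D)$ is the conjunction
of those instances of the following \emph{coherence conditions} that refer only
to nodes in $D$.
\begin{enumerate}
\item[(C1)] $\sim_w$ is reflexive, symmetric and transitive.
\item[(C2)] $t\sim_{aw}u\impl t\sim_w u$.
\item[(C3)] $\bigwedge_j t_j\sim_{w\step gj}u_j\impl g(\bar t)\sim_w g(\bar u)$,
if $g$ is open at $w$.
\item[(C4)] $t\sim_\eps u\impl v_t\equiv v_u$.
\item[(C5)] For a node $(\eps,g(\bar t))$ with $g$ ordinary:
$v_{g(\bar t)}\approx g(v_{\bar t})$.\\
For a node $(\eps,f(\bar t))$ with $f$ a Skolem symbol:
\[
\exists y\,\psi_f(v_{\bar t},v_{\bar u_f(\bar t)},y)\impl
\psi_f(v_{\bar t},v_{\bar u_f(\bar t)},v_{f(\bar t)}).
\]
\end{enumerate}
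Here $v_{\bar t}$ is the list of the $v_{t_j}$. We write $\Coh(X)$ for
$\Coh(\Nd(X))$ and $Xx$ for $X\cup\{x\}$.
\end{definition}

The variable $v_t$ holds the value of $t$. The bit $t\sim_w u$ is a commitment to
treat $t$ and $u$ alike at the end of the path $w$. Terms serve only as indices
of variables, so $\Coh(D)$ contains no Skolem symbol. Its size is $N^{O(1)}$.

\begin{lemma}[Extension]\label{lem.ext}
Let $D\subseteq D'$ be closed, and let $\bar p$ list the table variables of $D'$
that are not table variables of $D$. Then
$\Coh(D)\seq\exists\bar p\,\Coh(D')$ is derivable. If $D=\Nd(Z)$ and $D'=\Nd(Zx)$
with $x\notin Z$, we can in addition do either of the following:
\begin{enumerate}
\item[(a)] prescribe the value of $v_x$;
\item[(b)] require $x\sim_w t$ for all $w\in W$, for a given $t\in B$ with
variables in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We add nodes one at a time, each after its predecessors. Let $D$ be the current
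set and $(w,t)$ the new node. We use two ways of setting its bits, and in both
$t\sim_w t$ is true. To \emph{isolate} the node, make all other new bits false.
To make it a \emph{copy} of $(w,u)\in D$, give $t\sim_w r$ and $r\sim_w t$ the
truth value of $u\sim_w r$ for all $(w,r)\in D$, and put $v_t:=v_u$ if $w=\eps$.
Both preserve (C1) and (C4). As $D$ is closed, the new node is not a predecessor
of any node in $D$. Hence it occurs in (C2) only on the left and in (C3) only on
the right. In particular, isolation preserves (C2).

Suppose first that $t=g(\bar t)$ with $g$ open at $w$. We distinguish at most
$N+1$ cases inside the proof.

If $\bigwedge_j t_j\sim_{w\step gj}u_j$ holds for some $(w,g(\bar u))\in D$, we make
the new node a copy of that node. For (C3), if $\bar t$ is also related to
$\bar r$ with $(w,g(\bar r))\in D$, then $\bar u$ is related to $\bar r$. So
$g(\bar u)\sim_w g(\bar r)$ and therefore $t\sim_w g(\bar r)$. For (C2), let
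$w=aw'$. The conditions (C2) and (C3) on $D$ give $t\sim_{w'}g(\bar u)$. If
$t\sim_w r$ with $r\ne t$, then $g(\bar u)\sim_w r$, hence $g(\bar u)\sim_{w'}r$
and $t\sim_{w'}r$. For (C5), let $w=\eps$. By (C2) and (C4) we have
$v_{t_j}\equiv v_{u_j}$ for all $j$. If $g$ is a Skolem symbol, then (C3), (C4) and
the identification of Skolem steps give the same for corresponding members of
$\bar u_g(\bar t)$ and $\bar u_g(\bar u)$. So (C5) passes from $g(\bar u)$ to $t$ by
(E2) or (E3).

If there is no such $g(\bar u)$, we isolate the node, and (C3) holds trivially.
If $w=\eps$, we satisfy (C5) by taking for $v_t$ the term $g(v_{\bar t})$ when $g$
is ordinary. When $g$ is a Skolem symbol, we take a witness of the valid formula
$\exists y'(\exists y\,\psi_g(\ldots,y)\impl\psi_g(\ldots,y'))$.

In the remaining case, $t$ is a variable or its head is not open at $w$. Then
there are no new instances of (C3) or (C5), and we isolate the node. The value of
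a variable can be chosen freely, which gives (a). For (b) we instead make every
$(w,x)$ a copy of $(w,t)$, where $t$ is the given term. Condition (C2) holds since
$x\sim_{w'}t$ was established before $(aw',x)$ is added.\qed
\end{proof}

The next lemma is the reason for closing the terms under recombination.

\begin{lemma}[Amalgamation]\label{lem.amal}
Let $X\subseteq Z$ and $x\notin Z$. Let $\bar p$ list the table variables of
$\Nd(Zx)$ that belong to neither $\Nd(Z)$ nor $\Nd(Xx)$. Then
$\Coh(Z),\Coh(Xx)\seq\exists\bar p\,\Coh(Zx)$ is derivable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.ext} it suffices to obtain $\Coh(D)$ for
$D=\Nd(Z)\cup\Nd(Xx)$. The two parts of $D$ intersect in $\Nd(X)$. We set the
missing bits, symmetrically, so that
\begin{equation}\label{eq.glue}
t\sim_w u\ \liff\ \bigvee\nolimits_{(w,r)\in\Nd(X)}(t\sim_w r\land r\sim_w u)
\end{equation}
holds for all $(w,t)\in\Nd(Z)$ and $(w,u)\in\Nd(Xx)$. If one of the two nodes lies
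in $\Nd(X)$, the bit is already present and (\ref{eq.glue}) follows from (C1).

For transitivity, two of the three nodes lie in the same part, say $(w,t)$ and
$(w,t')$. If $t\sim_w t'\sim_w u$, the witness $r$ for $t'$ and $u$ also serves
for $t$ and $u$. If $t\sim_w u\sim_w t'$ with witnesses $r$ and $r'$, then
$r\sim_w r'$ holds in the part of $u$. This bit is shared by the two parts, so
$t\sim_w t'$. Conditions (C2) and (C4) follow by passing through the witness, and
(C5) has no new instances.

For (C3), let $(w,g(\bar t))\in\Nd(Z)$ and $(w,g(\bar u))\in\Nd(Xx)$, and assume
$t_j\sim_{w\step gj}u_j$ for all $j$. Take witnesses $r_j\in T_{w\step gj}$ with
variables in $X$. By Lemma~\ref{lem.closure}(b), $(w,g(\bar r))\in\Nd(X)$. Applying
(C3) in each part gives $g(\bar t)\sim_w g(\bar r)\sim_w g(\bar u)$, as required.
Distinct tuples $\bar r$ give distinct nodes, so the case distinction on the
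witnesses has at most $N$ cases.\qed
\end{proof}

\subsection{Translation of formulas}

For $x\notin Z$, let $\exists[Z,x]$ be the block of existential quantifiers over
the table variables of $\Nd(Zx)$ that do not belong to $\Nd(Z)$. We treat
$\forall x$ as $\neg\exists x\neg$.

\begin{definition}
The translation $A^*$ of a subformula $A$ occurring in $\pi$ commutes with the
connectives and satisfies
\[
P(\bar t)^*=P(v_{\bar t}),\qquad
(\exists x\,A)^*=\exists[X,x]\,(\Coh(Xx)\land A^*),
\]
where $X$ is the set of free variables of $\exists x\,A$.
\end{definition}

Every subformula is translated once, so $A^*$ has size $N^{O(1)}$. If $X$
contains the free variables of $A$, then those of $A^*$ are table variables of
$\Nd(X)$.

\begin{example}
In the translation of the cut formula of Example~\ref{ex.run}, the block for $x$
quantifies the bit $x\sim_{\step f1}c$. The block for $y$ quantifies
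$v_{f(x,y)}$ and $v_{f(c,y)}$. If the bit is true, (C3) and (C4) force these two
values to agree. To instantiate $x$ by $c$, one sets the bit to true.
\end{example}

\begin{lemma}\label{lem.quant}
If $Z$ contains the free variables of $\exists x\,A$ and $x\notin Z$, then
\[
\Coh(Z)\seq(\exists x\,A)^*\liff\exists[Z,x]\,(\Coh(Zx)\land A^*)
\]
is derivable.
\end{lemma}

\begin{proof}
From left to right this is Lemma~\ref{lem.amal}. From right to left, the
conjuncts of $\Coh(Xx)$ are among those of $\Coh(Zx)$.\qed
\end{proof}

\begin{lemma}\label{lem.inst}
Let $\exists x\,A$ and $A\sub xt$ occur in $\pi$, with $t\in B$, and let $C$ be a
subformula of $A$. Let $Z$ contain $x$, the variables of $t$ and the free
variables of $C$, but no variable quantified in $C$. Then the following sequent
is derivable:
\[
\Coh(Z),\ \bigwedge\nolimits_{w\in W}x\sim_w t\ \seq\ C^*\liff(C\sub xt)^*.
\]
\end{lemma}

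\begin{proof}
We use induction on $C$. Let $u$ be an argument of an atom. Consider the
occurrences $u'$ in $u$ that are $u$ itself or immediate subterms of a subterm
containing $x$. We show $u'\sim_w u'\sub xt$ by induction on $u'$, where $w$ is
the path from $u$ to $u'$. Both terms belong to $B$, and $w\in W$. If $u'$ does
not contain $x$, we use reflexivity. If $u'=x$, we use the hypothesis. Otherwise
$u'$ is a compound term containing the bound variable $x$, so its head is open at
$w$ and (C3) applies. Now (C4) gives $v_u\equiv v_{u\sub xt}$, and (E3) settles the
atomic case.

The connectives are immediate. At a quantifier we apply Lemma~\ref{lem.quant} to
both formulas with the same set $Z$, and use the induction hypothesis inside the
block.\qed
\end{proof}

\begin{lemma}\label{lem.orig}
Let $A$ be original with free variables $\bar x$, and let $A\sub{\bar x}{\bar t}$ be
a subformula of the end-sequent of $\pi$. If $Z$ contains the variables of
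$\bar t$ and no variable quantified in $A$, then
$\Coh(Z)\seq(A\sub{\bar x}{\bar t})^*\liff A\sub{\bar x}{v_{\bar t}}$ is derivable.
\end{lemma}

\begin{proof}
We use induction on $A$. For an atom, we go through the positions of the
function symbols of $A$ from the top down. At each of them we replace a variable
$v_{g(\bar u)}$ by $g(v_{\bar u})$. This is justified by (C5), because the context
of the position belongs to $\mathcal K$. The connectives are immediate. For
$A=\exists y\,C$, Lemma~\ref{lem.quant} and the induction hypothesis turn the
left side into $\exists[Z,y]\,(\Coh(Zy)\land C(v_{\bar t},v_y))$. By
Lemma~\ref{lem.ext}(a) this is equivalent to $\exists y\,C(v_{\bar t},y)$.\qed
\end{proof}

\subsection{Proof without Skolem symbols}

\begin{theorem}\label{thm.main}
Let $\Ax$ be a system of Skolem axioms and let $\Gamma\seq\Delta$ be a closed
sequent without Skolem symbols. If $\Ax,\Gamma\seq\Delta$ has an \LK-proof of size
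$s$, arity $k$ and depth $d$, then $\Gamma\seq\Delta$ has an \LK-proof without
Skolem symbols of size
\[
s^{O(\min(s^2,\,k^d))}.
\]
It can be computed from the given proof within the same time bound.
\end{theorem}

\begin{proof}
We show by induction on $\pi$ that, for every sequent $\Pi\seq\Lambda$ of $\pi$
with set of free variables $Z$, the sequent $\Coh(Z),\Pi^*\seq\Lambda^*$ is
derivable. We may enlarge $Z$, since this strengthens $\Coh(Z)$. By
Lemma~\ref{lem.ext} we may also drop from $Z$ any variables that are not free in
$\Pi\seq\Lambda$. This takes care of initial sequents, structural and
propositional inferences, and cuts.

Suppose that $\exists x\,A$ is inferred in the succedent from $A\sub xt$. Let $Z$
include the variables of $t$. By Lemma~\ref{lem.ext}(b) we extend the table to $Zx$
so that $x\sim_w t$ for all $w$. Then $(A\sub xt)^*$ gives $A^*$ by
Lemma~\ref{lem.inst}, and hence $(\exists x\,A)^*$ by Lemma~\ref{lem.quant}. If $x$
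does not occur in $A$, any extension will do.

Suppose that $\exists x\,A$ is inferred in the antecedent, with eigenvariable
$\alpha\notin Z$. By Lemma~\ref{lem.quant} we may assume $\Coh(Zx)$ and $A^*$, where
the new table variables are eigenvariables. By Lemma~\ref{lem.ext}(b) we extend
the table once more, so that $\alpha\sim_w x$ for all $w$. This gives
$\Coh(Z\alpha)$ and, by Lemma~\ref{lem.inst}, $(A\sub x\alpha)^*$. Now the induction
hypothesis applies. None of the new table variables is free in the translated
conclusion.

At the root we obtain $\Coh(\emptyset),\Ax^*,\Gamma^*\seq\Delta^*$, where
$\emptyset$ is the empty set of variables. By Lemma~\ref{lem.quant}, the
translation of the axiom of $f$ follows once we derive the translation of its
matrix from $\Coh(\{\bar x\})$. By Lemma~\ref{lem.orig}, that formula is equivalent
to (C5) for the node $(\eps,f(\bar x))$. So we can cut $\Ax^*$ away.
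Lemma~\ref{lem.orig} also lets us replace $\Gamma^*$ and $\Delta^*$ by $\Gamma$ and
$\Delta$. Then we remove $\Coh(\emptyset)$ by Lemma~\ref{lem.ext}, starting from the
empty set of nodes. The result is a proof of
\[
\neg\,\alpha_0\approx\alpha_1,\ \Gamma\seq\Delta.
\]

It remains to prove $\Gamma\seq\Delta$ under the assumption
$\forall x\forall y\;x\approx y$. In $\pi$, replace every maximal term with a Skolem
head by one new free variable. This operation commutes with substitution and
therefore yields a proof. It leaves $\Gamma\seq\Delta$ unchanged, and the modified
Skolem axioms follow from the assumption by (E3). A cut joins the two proofs.

The construction is explicit and has size $N^{O(1)}$, so the bound follows from
Lemma~\ref{lem.closure}(c).\qed
\end{proof}

We call an equality inference \emph{outer} if no occurrence that it replaces lies
within an argument of a Skolem symbol. A term with a Skolem head may still be
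replaced as a whole. Outer inferences suffice to prove $\sk(S)$ whenever $S$ is
valid in logic with equality, since one can add the equality axioms to $S$ before
skolemizing; compare~\cite{McCune}.

\begin{corollary}\label{cor.sk}
Let $S$ be a closed sequent without vacuous quantifiers. Let $\pi$ be a proof of
$\sk(S)$, either in \LK{} or in \LKeq{} with only outer equality inferences. If $S$
and $\pi$ have size at most $s$, arity at most $k$ and depth at most $d$, then $S$
has a proof without Skolem symbols in the same calculus whose size is at most
$2^{s^{O(1)}}$ and at most $s^{O(k^d)}$.
\end{corollary}

\begin{proof}
For \LK{} combine Lemma~\ref{lem.sk} and Theorem~\ref{thm.main}. For \LKeq, let
$\mathrm{Eq}$ consist of reflexivity and the congruence axioms for the predicate
symbols, including $=$, and the ordinary function symbols of $\pi$. For an outer
inference, $\mathrm{Eq},t=u\seq A[t]\liff A[u]$ has an \LK-proof of polynomial size by
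induction on $A$, with no increase in arity or depth. So $\sk(S)$, with $\mathrm{Eq}$
added to its antecedent, has an \LK-proof of size $s^{O(1)}$. Since $\mathrm{Eq}$
contributes only weak quantifiers, the first case applies. Finally we cut
$\mathrm{Eq}$ away, using its \LKeq-proofs.\qed
\end{proof}

\section{Optimality of the Bounds}

\begin{theorem}\label{thm.lower}
For all $k,n\ge2$ and $d\ge1$ there is an equality-free prenex sequent $S$ of arity
$k$ and depth $d$, with a single strong quantifier, such that
\begin{enumerate}
\item[(a)] $\sk(S)$ has an \LK-proof of arity $k$, depth $d$ and size $(nk^d)^{O(1)}$;
\item[(b)] every \LKeq-proof of $S$ has size at least $(n^{k^d}/3)^{1/3}-3$.
\end{enumerate}
\end{theorem}

With $k$ and $d$ fixed and $n$ growing, this gives the lower bound
$s^{\Omega(k^d)}$. With $k=n=2$ and $d$ growing, it gives $2^{s^{\Omega(1)}}$. The rest
of this section proves the theorem.

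Put $\ell=k^d$. Let $h$ be a $k$-ary function symbol and let
$\tau(x_1,\ldots,x_\ell)$ be the complete $h$-term of depth $d$. In the
three-dimensional cubical grid, order the four edges of every face and the twelve
edges of every cube in a way that is invariant under translations. The faces of
a cube are then given by a fixed set $\Phi$ of six quadruples over
$\{1,\ldots,12\}$, and every number occurs in exactly two of them. For
$I=(i_1,\ldots,i_4)$ we write $p_I$ for $p_{i_1},\ldots,p_{i_4}$.

We use constants $c_1,\ldots,c_n,\mathbf0,\mathbf1$, a binary function symbol $\cup$,
and unary function symbols $o_1,\ldots,o_{12}$ and $r_{i,j}$ for $i\le4\ell$, $j\le n$.
The predicate symbols are $D_1,\ldots,D_\ell$, $O$, $M$ and $P$. For
$\bar e=e_1,\ldots,e_4$ and $i=(q-1)\ell+i'$ with $1\le i'\le\ell$, we write
$D_i(\bar e,x)$ for $D_{i'}(e_q,x)$. The sequent $S$ has an empty succedent. Its
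antecedent consists of the universal closures of the following formulas.
\begin{enumerate}
\item[(A1)] For each $i\le\ell$: exactly one of $D_i(e,c_1),\ldots,D_i(e,c_n)$ holds.
\item[(A2)] $\exists p\;O(h(u_1,\ldots,u_k),p)$.
\item[(A3)] $\bigwedge_{i\le\ell}D_i(e,x_i)\land O(\tau(\bar x),p)\impl O(e,p)$.
\item[(A4)] $\neg M(\bar e,\mathbf0)$, \ $M(\bar e,\mathbf1)$, \
$M(\bar e,z\cup z')\liff M(\bar e,z)\lor M(\bar e,z')$, and\\
$M(\bar e,r_{i,j}z)\liff D_i(\bar e,c_j)\land M(\bar e,z)$ for all $i\le4\ell$, $j\le n$.
\item[(A5)] $\bigwedge_{i\le12}O(o_iz,p_i)\impl
\bigvee_{I\in\Phi}\neg\,(M(o_Iz,z)\liff P(p_I))$.
\end{enumerate}
Informally, $e$ is a word of $\ell$ letters, $O(e,p)$ says that $p$ lies over $e$,
and $z$ codes a relation on words. By (A5), no code describes $P$ on a choice of
one element over each word.

\subsection{The short proof}

Let $f$ be the Skolem symbol of (A2), and let $\tau^f$ be $\tau$ with its root
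replaced by $f$. We define
\begin{align*}
Q(x_1,\ldots,x_{4\ell})\ &:=\ P(\tau^f(x_1,\ldots,x_\ell),\ldots,\tau^f(x_{3\ell+1},\ldots,x_{4\ell})),\\
x\simeq y\ &:=\ \bigwedge\nolimits_{i\le4\ell}\forall\bar z\,
\bigl(Q(\bar z)\sub{z_i}x\liff Q(\bar z)\sub{z_i}y\bigr),\\
L_i(\bar e,x)\ &:=\ \bigvee\nolimits_{j\le n}(D_i(\bar e,c_j)\land x\simeq c_j),\\
\theta_q\ &:=\ \exists x_1\cdots\exists x_q\,
\Bigl(\bigwedge\nolimits_{i\le q}L_i(\bar e,x_i)\land Q(\bar x)\Bigr).
\end{align*}
For $q=0,\ldots,4\ell$ we prove successively
\[
\forall x_{q+1}\cdots\forall x_{4\ell}\,\exists z\,\forall\bar e\,(M(\bar e,z)\liff\theta_q).
\]
For $q=0$ take $\mathbf0$ or $\mathbf1$. For $q>0$, the definition of $\simeq$ gives
$\theta_q\liff\bigvee_j(D_q(\bar e,c_j)\land\theta_{q-1}\sub{x_q}{c_j})$. So if $z_j$
codes $\theta_{q-1}\sub{x_q}{c_j}$, then $r_{q,1}z_1\cup\cdots\cup r_{q,n}z_n$ codes
$\theta_q$.

Let $z$ code $\theta_{4\ell}$. For every $a\le12$ and $i\le\ell$, (A1) provides an
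$x^a_i$ such that $D_i(o_az,x^a_i)$ and $\bigvee_j(D_i(o_az,c_j)\land x^a_i\simeq c_j)$.
Put $p_a=\tau^f(\bar x^a)$. The skolemized (A2) and (A3) give $O(o_az,p_a)$. By
(A1), any two elements satisfying $L_i(\bar e,\cdot)$ are related by $\simeq$.
Hence $\theta_{4\ell}(o_Iz)\liff P(p_I)$ for every $I\in\Phi$, which contradicts
(A5). This proof has size $(n\ell)^{O(1)}$, arity $k$ and depth $d$, and (a) follows.

\subsection{The lower bound}

Let $m=\lfloor(n^\ell/3)^{1/3}\rfloor$; we may assume $m\ge3$. Consider the cubical
torus with vertex set $(\mathbb Z/m)^3$, and identify its set $E$ of $3m^3$ edges
with a subset of $\{1,\ldots,n\}^\ell$. We use cochains over $\FF$ and write $\delta$
for the coboundary. The letter $\gamma$ denotes functions on edges and $\xi$ denotes
functions on faces. Let $\omega$ be $1$ on exactly one cube and $0$ on all others.
Every face lies in two cubes, so $\delta\xi\ne\omega$ for all $\xi$.

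For $X\subseteq E$ let $H(X)$ be the product of the projections of $X$ to the three
coordinate cycles, where edges are taken with their endpoints. It contains every
face and every cube whose edges belong to $X$. We call $\xi$ \emph{correct on $X$}
if $\delta\xi=\omega$ on the cubes of $H(X)$.

\begin{lemma}\label{lem.hull}
Let $X\subseteq Y\subseteq E$ and $|Y|<m$.
\begin{enumerate}
\item[(a)] If $\xi$ is correct on $X$, then some $\xi'$ that is correct on $Y$ agrees
with $\xi$ on $H(X)$.
\item[(b)] If $\xi$ and $\xi'$ are correct on $Y$ and agree on $H(X)$, then
$\xi'=\xi+\delta\gamma$ on $H(Y)$ for some $\gamma$ that vanishes on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each projection misses an edge of its cycle. So $H(X)$ and $H(Y)$ are disjoint
unions of boxes, and on them every cocycle of positive degree is a coboundary.
For (a), this gives some $\xi_1$ that is correct on $Y$. On $H(X)$ the cocycle
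$\xi+\xi_1$ equals some $\delta\gamma$, and we put $\xi'=\xi_1+\delta\gamma$. For (b),
write $\xi+\xi'=\delta\gamma_1$ on $H(Y)$. On $H(X)$ the cochain $\gamma_1$ is a cocycle
and equals some $\delta\eta$. We put $\gamma=\gamma_1+\delta\eta$.\qed
\end{proof}

For each $\xi$ we define a structure $\mathfrak B_\xi$. Its domain consists of the
ground terms over $h,c_1,\ldots,c_n$, the quaternary relations on
$\{1,\ldots,n\}^\ell$, and the pairs $(e,\beta)\in E\times\FF$. For an element $b$ let
$\word(b)=j_1\cdots j_\ell$ if $b=\tau(c_{j_1},\ldots,c_{j_\ell})$, and
$\word(b)=1\cdots1$ otherwise. Let $\rel(b)$ be $b$ if $b$ is a relation, and the
empty relation otherwise. A relation $R$ determines a cochain $\xi_R$, which is $1$
on a face iff its edge quadruple belongs to $R$. Fix a cube $C_R$ on which
$\delta\xi_R$ and $\omega$ differ. The symbols are interpreted as follows.
\begin{itemize}
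\item The $c_j$ denote themselves. The symbol $h$ builds terms, and returns $c_1$ if
some argument is not a term.
\item $D_i(b,b')$ holds iff $b'=c_j$, where $j$ is the $i$-th letter of $\word(b)$.
\item $O(b,p)$ holds iff $\word(b)\notin E$ or $p\in\{\word(b)\}\times\FF$.
\item $M(\bar b,z)$ holds iff $(\word(b_1),\ldots,\word(b_4))\in\rel(z)$. The symbols
$\mathbf0,\mathbf1,\cup,r_{i,j}$ return the relations prescribed by (A4).
\item $o_iz$ is the instance of $\tau$ whose word is the $i$-th edge of $C_{\rel(z)}$.
\item $P(p_1,\ldots,p_4)$ holds iff $p_i=(e_i,\beta_i)$ for $i\le4$, where
$(e_1,\ldots,e_4)$ is the edge quadruple of a face $F$ and $\xi(F)+\sum_i\beta_i=1$.
\item Equality is identity. Any further function symbols return $c_1$, and any
further predicates are false.
\end{itemize}
Only $P$ depends on $\xi$, and no function returns a pair. A cochain $\gamma$ acts on
the domain by $(e,\beta)\mapsto(e,\beta+\gamma(e))$, fixing all other elements. This
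map is an isomorphism from $\mathfrak B_\xi$ to $\mathfrak B_{\xi+\delta\gamma}$.

Suppose that $S$ has an \LKeq-proof with at most $m-3$ distinct variables. Let $V$
consist of these variables and one more, and let $\rho$ range over assignments on
$V$. Put $\edge(b)=\{e\}$ if $b=(e,\beta)$, and $\edge(b)=\emptyset$ otherwise. Let
$X(A,\rho)$ be the union of the sets $\edge(\rho(x))$ for $x$ free in $A$, and let
$Y(\rho)$ be the union for all $x\in V$.

\begin{definition}
The relation $\xi\Vdash A[\rho]$ is truth in $\mathfrak B_\xi$ for atoms, and is
classical for the connectives. Again $\forall$ is treated as $\neg\exists\neg$.
Finally, $\xi\Vdash(\exists y\,A)[\rho]$ means that the following holds for
$Y=X(\exists y\,A,\rho)$:
\begin{quote}
$(*)$\quad There are $b$ and $\xi'$ such that $\xi'$ is correct on $Y\cup\edge(b)$,
$\xi'$ agrees with $\xi$ on $H(Y)$, and $\xi'\Vdash A[\rho[y\mapsto b]]$.
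\end{quote}
\end{definition}

Two properties follow by induction on $A$. The relation is \emph{local}: it depends
only on the values of the free variables of $A$ and on the restriction of $\xi$ to
$H(X(A,\rho))$. And it is \emph{invariant}: $\xi\Vdash A[\rho]$ iff
$\xi+\delta\gamma\Vdash A[\gamma\circ\rho]$.

\begin{lemma}\label{lem.anyY}
Let $Y\supseteq X(\exists y\,A,\rho)$ with $|Y|\le m-2$, and let $\xi$ be correct on
$Y$. Then $\xi\Vdash(\exists y\,A)[\rho]$ iff $(*)$ holds for $Y$.
\end{lemma}

\begin{proof}
Put $X=X(\exists y\,A,\rho)$. Witnesses for $Y$ are also witnesses for $X$.
Conversely, let $b_1,\xi_1$ be witnesses for $X$. By Lemma~\ref{lem.hull}(a), some
$\xi'$ is correct on $Y\cup\edge(b_1)$ and agrees with $\xi$ on $H(Y)$. By
Lemma~\ref{lem.hull}(b), $\xi'=\xi_1+\delta\gamma$ on $H(X\cup\edge(b_1))$ for some
$\gamma$ that vanishes on $X$. This $\gamma$ fixes the values of the free variables of
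$\exists y\,A$. Invariance and locality give
$\xi'\Vdash A[\rho[y\mapsto\gamma(b_1)]]$.\qed
\end{proof}

A \emph{state} is a pair $(\rho,\xi)$ with $\xi$ correct on $Y(\rho)$. In every state,
\begin{equation}\label{eq.subst}
\xi\Vdash(A\sub xt)[\rho]\quad\text{iff}\quad\xi\Vdash A[\rho[x\mapsto t^\rho]].
\end{equation}
This follows by induction on $A$. At a quantifier we apply Lemma~\ref{lem.anyY}
with $Y=Y(\rho)$ to both sides, which is possible because
$\edge(t^\rho)\subseteq Y(\rho)$.

We claim that every sequent of the proof holds in every state, in the sense of
$\Vdash$. This is clear for initial sequents, structural and propositional
inferences, and cuts. For weak quantifier inferences it follows from
(\ref{eq.subst}), with the witnesses $t^\rho$ and $\xi$. For equality inferences it
follows from (\ref{eq.subst}), using the spare variable to mark the replaced
positions. Now let a state falsify the conclusion of an inference that introduces
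$\exists y\,A$ in the antecedent, with eigenvariable $\alpha$. Take $b$ and $\xi'$ from
Lemma~\ref{lem.anyY} with $Y=Y(\rho)$. By locality and (\ref{eq.subst}), the state
$(\rho[\alpha\mapsto b],\xi')$ falsifies the premise. This proves the claim.

On the other hand, (A1)--(A5) hold in every state. The formulas (A1), (A3) and (A4)
are true in every $\mathfrak B_\xi$. For (A2), choose a witness in $\mathfrak B_\xi$
and extend $\xi$ by Lemma~\ref{lem.hull}(a). For (A5), let $R=\rel(z)$ and assume the
premise. Then $p_i=(e_i,\beta_i)$, where $e_1,\ldots,e_{12}$ are the edges of $C_R$.
Hence $C_R$ lies in $H(Y(\rho))$. Each $\beta_i$ enters two faces, so the truth values
of the six atoms $P(p_I)$ add up to $\delta\xi(C_R)=\omega(C_R)$. Those of the six
atoms $M(o_Iz,z)$ add up to $\delta\xi_R(C_R)\ne\omega(C_R)$. So they differ for some
$I$.

By Lemma~\ref{lem.anyY}, the universal closures of (A1)--(A5) also hold in every
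state. States exist, for instance with all variables set to $c_1$. Thus $S$ fails
in some state, contrary to the claim. Every proof of $S$ therefore contains at
least $m-2$ variables. This completes the proof of Theorem~\ref{thm.lower}.\qed

\section{Conclusion}

We have shown that, in logic without equality, Skolem functions can be removed from
proofs with arbitrary cuts at the cost of one exponential, and that this cost cannot
be avoided. For fixed arity $k$ and depth $d$ the cost is a polynomial of degree
$\Theta(k^d)$. The same holds in logic with equality when all equality inferences are
outer. Within these bounds a cut-introduction method may work on the skolemized
sequent and use Skolem functions freely in its lemmas. In particular, a non-elementary
compression remains non-elementary when it is carried over to the original sequent.

Our upper bound does not cover equality inferences inside the arguments of Skolem
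functions, and we have not determined the least degree of the polynomial in the
exponent. A natural next step is deskolemization modulo an equational theory such as
associativity. There the path to a subterm is no longer invariant, so a different
term closure is needed.

\end{document}
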